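# The Speed Limit of Tree-Based Reparameterization and Other Schedules for Belief Propagation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree-based reparameterization (TRP) and synchronous belief propagation (BP) perform the same elementary updates in different orders, and TRP is often two or three times faster. We ask how much the order can be worth. For every stable fixed point of an attractive binary model, we determine the supremum of the convergence rate over all schedules on the graph and its finite covers. It is given by one explicit inequality per edge, involving only the correlation coefficients of the pseudomarginals, and it solves a scalar equation for homogeneous models on regular graphs. If synchronous BP converges at rate $\varepsilon$, the supremum is at least $\sqrt{24\varepsilon}$. Reordering alone can therefore produce a square-root acceleration, with no momentum or over-relaxation. We also show that no sequence of spanning trees gains more than a constant factor, whereas TRP over two-node trees approaches at least half the optimal rate. The upper bounds hold on the given graph. The matching schedules are built on very large covers.**

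***Index Terms*—Belief propagation, convergence rate, graph covers, message scheduling, nonbacktracking matrix, tree-based reparameterization.**

## I. Introduction

Wainwright, Jaakkola, and Willsky [1] interpreted belief propagation as the repeated refactorization of a distribution over trees. The trees may be as small as an edge or may span the graph, and the fixed points do not depend on the choice. The speed does depend on it. In the experiments of [1], spanning trees typically saved a factor of two or three in computation, and the best choice of trees was left open. This suggests a prior question: *is there a limit to what such a choice can achieve, and are large trees the way to reach it?*

Earlier work has mostly studied particular schedules. Elidan *et al.* [2] showed that, under a contraction hypothesis, round-robin updates have rate guarantees at least as good as synchronous ones. They also introduced residual scheduling, which was refined in [3]. In iterative decoding, serial schedules need about half as many iterations as flooding [4]. There is a similar constant in numerical analysis: if the Jacobi matrix is symmetric and nonnegative, no ordering of the Gauss–Seidel sweep more than doubles the Jacobi rate [5]. To our knowledge, neither an exact limit over all BP schedules nor an unbounded speed-up on homogeneous models of fixed degree $d\ge3$ has been established.

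This paper provides both. Consider the zero-field Ising model with coupling $\theta>0$ on $d$-regular graphs, and let $\rho=\tanh\theta$ satisfy $\mu=(d-1)\rho<1$. A synchronous sweep multiplies the error by $\mu$. We show that the infimum of this factor, over all such graphs and all schedules doing the same amount of work, is $e^{-\lambda}$, where

$$\rho\,\sinh\frac{(d-1)\lambda}{2d}=\sinh\frac{\lambda}{2d}. \tag{1}$$

For $d=3$ and $\mu=0.99$, this is a speed-up of about $85$. The speed-up diverges as $\mu\to1$.

Section II defines schedules and their rates. Section III gives the limit for general attractive models. The upper bound comes from dividing the progress made at each node among its edges. The construction starts from update orders that are consistent along each edge but not globally, and realizes them approximately on a cover. This parallels the realization of pseudomarginals on covers [6], and it relies on a theorem of Jakobsen [7], [8] about random increasing sequences. Section IV shows that spanning trees cannot approach the limit near criticality. Section V discusses what remains open.

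## II. Background

### A. Error Dynamics at a Fixed Point

Let $G=(V,E)$ be a finite, simple, connected graph with minimum degree at least two and $|E|>|V|$. Write $\Gamma(s)$ for the neighbors of $s$. We consider distributions on $\{-1,1\}^V$ of the form

$$p(\boldsymbol x)\propto\exp\Big\{\sum_s\theta_sx_s+\sum_{(s,t)\in E}\theta_{st}x_sx_t\Big\},\qquad\theta_{st}>0 .$$

The update of the message on the directed edge $s\to t$ is

$$m_{st}\leftarrow\operatorname{artanh}(\tanh\theta_{st}\tanh c_{st}),\qquad c_{st}=\theta_s+\sum_{u\in\Gamma(s)\setminus t}m_{us}.$$

Let $m^*$ be a fixed point, with pseudomarginals $T^*_s$ and $T^*_{st}$. Let $\sigma_s$ be the standard deviation of $x_s$ under $T^*_s$, and let $\rho_{st}\in(0,1)$ be the correlation coefficient under $T^*_{st}$. In terms of the errors $y_{st}=\sigma_t(m_{st}-m^*_{st})$, the update is

$$y_{st}\leftarrow F_{st}\Big(\sum_{u\in\Gamma(s)\setminus t}y_{us}\Big), \tag{2}$$

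where $F_{st}$ is increasing, $F_{st}(0)=0$, and $F_{st}'(0)=\rho_{st}$. The last identity follows by differentiating $\mathbb E[x_t]=\tanh(m_{st}+c_{ts})$ with respect to $c_{st}$ in the two-node model; see [9]. The linearized update is thus $y_{st}\leftarrow(By)_{st}$, where

$$(By)_{st}=\rho_{st}\sum_{u\in\Gamma(s)\setminus t}y_{us}.$$

Our assumptions on $G$ make $B$ irreducible [10]. Let $\mu$ be its Perron root and $h>0$ its Perron vector. We assume throughout that $\mu<1$, so that synchronous BP converges locally at rate $\log(1/\mu)$. We use the norm $\|y\|=\max_e|y_e|/h_e$.

### B. Schedules and Rates

A *schedule* $W$ is a finite sequence of directed edges, to be updated in turn. Let $|W|$ be its length, and let its *load* $k(W)$ be the largest number of times any one message occurs. Let $K_W$ be the composition of the linearized updates, and write $\operatorname{sr}$ for spectral radius. We define

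$$\lambda(W)=-\frac{\log\operatorname{sr}(K_W)}{k(W)},\qquad \bar\lambda(W)=-\frac{\log\operatorname{sr}(K_W)}{|W|/(2|E|)}.$$

These are the local convergence rates of BP when $W$ is repeated periodically. The first is measured per update of the busiest message, and the second per synchronous sweep's worth of work. A TRP update on a tree is the schedule that passes messages from the leaves to a root and back [1].

Consider the cone $\mathcal C=\{y\ge0: By\le y\}$, which contains $h$. By irreducibility, its nonzero elements are strictly positive. Each linearized update preserves the coordinatewise order, maps $\mathcal C\setminus\{0\}$ into itself, and does not increase any element of $\mathcal C$. Hence

$$\operatorname{sr}(K_W)\le\|K_W\|=\|K_Wh\|\le1,$$

and $0\le\lambda(W)\le\bar\lambda(W)$.

In the coordinates $v_e=y_e/h_e$, an update reads $v_e\leftarrow\mu(Pv)_e$, where $P_{ee'}=B_{ee'}h_{e'}/(\mu h_e)$ is a stochastic matrix. Let $K_W(b)$ be the operator of $W$ in these coordinates, with $\mu$ replaced by $b>0$. Each entry of $K_W(b)\mathbf 1$ is a polynomial in $b$ with nonnegative coefficients summing to one. Therefore

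$$[K_W(b)\mathbf 1]_e=\mathbb E[b^{\ell_e}] \tag{3}$$

for a nonnegative random integer $\ell_e$, the length of a random branch of the computation tree.

### C. Graph Covers

An $M$-fold *cover* of $G$ replaces each node by a *fiber* of $M$ copies and each edge by a perfect matching between the two fibers. The model, the fixed point, and the quantities $\rho_{st}$, $h$, and $P$ lift to any cover, and $\mu$ is unchanged. Synchronous BP cannot distinguish a graph from its covers. Every cover of a $d$-regular graph is again $d$-regular.

## III. The Speed Limit

### A. Characterization

For $\lambda>0$, define the decreasing function

$$S_\lambda(\alpha)=\frac{\sinh((1-\alpha)\lambda/2)}{\sinh(\alpha\lambda/2)},\qquad0<\alpha<1 .$$

A system of *shares* assigns a number $\alpha_{st}>0$ to each directed edge, with $\sum_{t\in\Gamma(s)}\alpha_{st}=1$ at each node $s$. We call $\lambda$ *admissible* if some system of shares satisfies

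$$\rho_{st}^2\,S_\lambda(\alpha_{st})\,S_\lambda(\alpha_{ts})\le1\qquad\text{for all }(s,t)\in E. \tag{4}$$

Let $\lambda^*$ be the supremum of the admissible values.

*Theorem 1—Speed Limit:*

a) Every schedule $W$ on $G$, or on a finite connected cover of $G$, has $\lambda(W)\le\lambda^*$.

b) For every $\lambda<\lambda^*$, some finite connected cover has a schedule $W$ with $\lambda(W)\ge\lambda$. This schedule updates all messages equally often.

We prove part a) in the next two subsections and part b) in Appendix A.

### B. Analysis of a Single Edge

Fix $\rho\in(0,1)$, and let $q(\xi)=\rho e^\xi/(1+\rho e^\xi)$.

*Lemma 1:* Let $\alpha,\alpha'\in(0,1)$. Then $\rho^2S_\lambda(\alpha)S_\lambda(\alpha')\le1$ if and only if there is a measurable $f:\mathbb R\to[0,1]$ with

$$\int f=\lambda,\qquad\int f(\xi)q(\xi)\,d\xi\le\alpha\lambda,\qquad\int f(\xi)q(-\xi)\,d\xi\le\alpha'\lambda. \tag{5}$$

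In that case, $\rho^2S_{\lambda'}(\alpha)S_{\lambda'}(\alpha')<1$ for all $\lambda'\in(0,\lambda)$.

*Proof:* Let $J_c=[c-\lambda/2,\,c+\lambda/2]$ and

$$a_\lambda(c)=\frac1\lambda\int_{J_c}q=\frac1\lambda\log\frac{1+\rho e^{c+\lambda/2}}{1+\rho e^{c-\lambda/2}}.$$

This is an increasing bijection from $\mathbb R$ to $(0,1)$. Solving for $c$ gives

$$\rho\,S_\lambda(a_\lambda(c))=e^{-c}. \tag{6}$$

Suppose that the inequality holds, and choose $c$ with $a_\lambda(c)=\alpha$. By (6), $\alpha'\ge a_\lambda(-c)$, so $f=\mathbf 1_{J_c}$ satisfies (5).

Conversely, given $f$, choose $c$ with $\int fq=\lambda a_\lambda(c)$. Then $\alpha\ge a_\lambda(c)$. With $u=q(\xi)$ we have

$$q(-\xi)=\frac{\rho^2(1-u)}{\rho^2+(1-\rho^2)u},$$

which is strictly convex in $u$. Subtracting a chord yields a function $\psi(\xi)=q(-\xi)-c_0-c_1q(\xi)$ that is negative in the interior of $J_c$ and positive outside $J_c$. Hence $\int(f-\mathbf 1_{J_c})\psi\ge0$. The terms in $c_0$ and $c_1$ integrate to zero, so $\alpha'\ge a_\lambda(-c)$. The inequality now follows from (6), and it is strict unless $f=\mathbf 1_{J_c}$ almost everywhere.

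For the last assertion, apply this argument at $\lambda'$ to the function $(\lambda'/\lambda)f$, which is not an indicator. □

### C. From Schedules to Shares

Let $n_{st}$ be the number of occurrences of $s\to t$ in $W$.

*Lemma 2:* Suppose that $\operatorname{sr}(K_W)<1$. Then $L=-\log\operatorname{sr}(K_W)$ is finite. Moreover, there are shares $\alpha$, and for each edge a function $N:\mathbb R\to[0,\min(n_{st},n_{ts})]$, such that

$$\int N=L,\qquad\int N(\xi)q(\xi)\,d\xi\le\alpha_{st}L,\qquad\int N(\xi)q(-\xi)\,d\xi\le\alpha_{ts}L,$$

where $q$ is defined with $\rho=\rho_{st}$.

*Proof:* Apply Brouwer's theorem to the normalized action of $K_W$ on $\{y\in\mathcal C:\sum_ey_e=1\}$. This gives an eigenvector $y\in\mathcal C$ with positive eigenvalue. Since $y>0$, the eigenvalue is the spectral radius $e^{-L}$.

Run $W$ once from $y$, and track the node errors $H_s=\sum_{t\in\Gamma(s)}y_{ts}$. Each $\log y_{ts}$ and each $\log H_s$ decreases monotonically, by $L$ in total. Define $\alpha_{st}L$ as the part of the decrease of $\log H_s$ that occurs at updates of $t\to s$. These numbers $\alpha_{st}$ are shares.

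Fix an edge and let $\xi=\log(y_{ts}/y_{st})$. Suppose an update lowers $y_{ts}$ from $y^+$ to $y^-$, and thereby lowers $\xi$ from $\xi^+$ to $\xi^-$. The current vector lies in $\mathcal C$, so $R=H_s-y_{ts}$ is at most $y_{st}/\rho_{st}$. The decrease of $\log H_s$ is therefore

$$\log\frac{y^++R}{y^-+R}\ \ge\ \log\frac{y^++y_{st}/\rho_{st}}{y^-+y_{st}/\rho_{st}}=\int_{\xi^-}^{\xi^+}q(\xi)\,d\xi .$$

Symmetrically, an update of $s\to t$ raises $\xi$, and it lowers $\log H_t$ by at least the integral of $q(-\xi)$ over the interval traversed.

At the end of $W$, $\xi$ is back at its initial value. Almost every level is thus crossed equally often in the two directions. Let $N$ be this common number of crossings. Then $N\le\min(n_{st},n_{ts})$, and $\int N=L$ because the downward moves have total length $L$. Summing the bounds over all updates gives the two inequalities. □

*Proof of Theorem 1a):* We may assume that $\lambda(W)>0$. Apply Lemma 2 on the cover, and average the shares and the functions $N$ over the lifts of each edge of $G$. This gives shares on $G$ and functions $\bar N\le k(W)$ satisfying the same linear relations. Then $f=\bar N/k(W)$ satisfies (5) with $\lambda=\lambda(W)$. By Lemma 1, $\lambda(W)$ is admissible. □

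### D. Evaluation of the Limit

*Theorem 2—Explicit Rates:* Let $d=2|E|/|V|$ be the average degree, and let $\rho=\min\rho_{st}$.

a) We have $\lambda^*\ge\sqrt{24\log(1/\mu)}$.

b) Equation (1) has a unique positive root $\lambda_d(\rho)$. We have $\lambda^*\le\lambda_d(\rho)$, and every schedule on a finite connected cover satisfies $\bar\lambda(W)\le\lambda_d(\rho)$.

c) If $G$ is regular and all correlations equal $\rho$, then $\lambda^*=\lambda_d(\rho)$.

*Proof:* a) Take $\alpha_{st}=h_{ts}/\sum_uh_{us}$. The relation $Bh=\mu h$ gives $\rho_{st}(1-\alpha_{st})/\alpha_{st}=\mu h_{st}/h_{ts}$. Since $x\le\sinh x\le xe^{x^2/6}$ for $x\ge0$,

$$S_\lambda(\alpha)\le\frac{1-\alpha}{\alpha}\,e^{\lambda^2/24}.$$

The left side of (4) is thus at most $\mu^2e^{\lambda^2/12}$, which proves the claim.

b) Define $q$ and $a_\lambda$ using the minimal correlation $\rho$. The function

$$q(\xi)+q(-\xi)=1-\frac{1-\rho^2}{1+\rho^2+2\rho\cosh\xi}$$

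increases strictly with $|\xi|$ and tends to one. Its integral over $[-\lambda/2,\lambda/2]$ is $2\lambda a_\lambda(0)$. Hence $a_\lambda(0)$ increases strictly to $1/2$, and $\lambda a_\lambda(0)$ is convex in $\lambda$.

Inequality (4) remains true when $\rho_{st}$ is replaced by $\rho$. Adding the two inequalities in (5) then gives

$$\alpha_{st}+\alpha_{ts}\ge2a_\lambda(0). \tag{7}$$

Summing over edges shows that every admissible $\lambda$ has $a_\lambda(0)\le1/d<1/2$. Admissible values exist by part a). So the equation $a_\lambda(0)=1/d$ has exactly one positive root, and this root is at least $\lambda^*$. By (6), the equation is equivalent to (1).

Covers have the same $d$ and $\rho$, so it remains to treat a schedule on $G$ with $L>0$. For each edge $e=(s,t)$, put $k_e=(n_{st}+n_{ts})/2$ and $\lambda_e=L/k_e$. Lemmas 1 and 2, with $f=N/k_e$, give (4) and hence (7) on $e$, with $\lambda_e$ in place of $\lambda$. The mean of the $\lambda_e$ with weights $k_e$ is $\bar\lambda=\bar\lambda(W)$. By Jensen's inequality,

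$$|V|\ge\frac2L\sum_ek_e\,\lambda_ea_{\lambda_e}(0)\ge2|E|\,a_{\bar\lambda}(0).$$

Thus $\bar\lambda\le\lambda_d(\rho)$.

c) The shares $\alpha_{st}=1/d$ satisfy (4) with equality at $\lambda_d(\rho)$. □

In the setting of part c), we have $\mu=(d-1)\rho$, and the suprema of $\lambda(W)$ and $\bar\lambda(W)$ coincide. Expanding (1) gives

$$\lambda_d\sim\frac{2d}{d-2}\log\frac1\mu\quad(\mu\to0),\qquad\lambda_d\sim\Big(\frac{24d}{d-2}\log\frac1\mu\Big)^{1/2}\quad(\mu\to1).$$

For example, on a square lattice with periodic boundary, no schedule gains more than a factor $4+o(1)$ as the coupling tends to zero. For cubic graphs, (1) reduces to $\cosh(\lambda/6)=1/\mu$, so that

$$e^{-\lambda_3}=\Big(\frac{1-\sqrt{1-\mu^2}}{\mu}\Big)^6.$$

This is the cube of the classical convergence factor of optimal successive over-relaxation for a Jacobi radius $\mu$ [11].

### E. Adaptive and Relaxed Updates

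The limit also applies to the nonlinear algorithm with an arbitrary, possibly adaptive, order of updates.

*Proposition 1:* Start with all errors strictly positive and apply the updates (2) in any order, each with any step size in $(0,1]$. Let $k_n$ be the load of the first $n$ updates and $y^n$ the resulting error. Then

$$\limsup_{n\to\infty}\ -\frac{\log\|y^n\|}{k_n}\le\lambda^*.$$

*Proof:* Fix $\gamma\in(0,1)$. Choose $\delta>0$ so that $\delta h\le y^0$ and $F_e(\nu)\ge\gamma\rho_e\nu$ for $0\le\nu\le\delta\mu h_e/\rho_e$. Let $\tilde y^n$ be the unrelaxed linear trajectory for the matrix $\gamma B$, started at $\delta h$ and using the same order. It satisfies $\gamma B\tilde y^n\le\tilde y^n\le\delta h$.

If $y^n\ge\tilde y^n$, an update of $e$ with step size $\eta$ produces a value at least

$$(1-\eta)\tilde y^n_e+\eta(\gamma B\tilde y^n)_e\ge\tilde y^{n+1}_e .$$

Hence $y^n\ge\tilde y^n$ for all $n$. Let $W_n$ consist of the first $n$ updates, and let $\chi=\log(\gamma\mu)/\log\mu>1$. By (3), Jensen's inequality, and Theorem 1a),

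$$\|y^n\|\ge\delta\max_e\mathbb E[\mu^{\chi\ell_e}]\ge\delta\|K_{W_n}h\|^\chi\ge\delta e^{-\chi\lambda^*k_n}.$$

Now let $n\to\infty$ and then $\gamma\to1$. □

## IV. Spanning Trees Versus Two-Node Trees

We now return to the choice of trees in TRP.

*Theorem 3—Effect of Tree Size:*

a) There is a constant $C$, depending only on $P$, such that every schedule $W$ made of $n$ tree updates on a finite connected cover satisfies $\operatorname{sr}(K_W)\ge\mu^{Cn}$. If the trees are spanning, then

$$\lambda(W)\le\bar\lambda(W)\le Cd\log(1/\mu).$$

b) For every $\lambda<\lambda^*/2$, some finite connected cover has a schedule of two-node tree updates with $\lambda(W)\ge\lambda$.

*Proof:* See Appendix B. □

The matrix $P$ is unchanged when all correlations are multiplied by a common factor. For homogeneous regular models, the constant $C$ depends only on $d$. As $\mu\to1$, spanning trees therefore converge at rate $O(1-\mu)$, however they are chosen, while two-node trees can reach order $\sqrt{1-\mu}$. The smallest trees can thus outperform the largest by an unbounded factor.

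## V. Discussion

We have determined the best rate that scheduling can give BP on an attractive binary model and its covers. The upper bounds hold on every graph considered, and no bound on $\lambda(W)$ that is invariant under covers can improve on $\lambda^*$. In particular, the constant-factor gains seen in experiments do not reflect a general law, even at fixed degree.

The construction is an existence result. Its covers have tower-type size, and we do not propose it as a practical algorithm. Such growth is unavoidable in Lemma 3 below [7], [8], but we have not shown that it is necessary for fast schedules. The best speed-up on graphs of a given size is therefore open. So is the limit for frustrated models, where cancellation between errors invalidates our cone argument.

## Appendix A
## Proof of Theorem 1b)

The ideal pattern is a rotation. Each node sends a message to one neighbor, waits for the reply, and moves on to the next neighbor. The reply also serves as that neighbor's own query. All nodes cannot follow this pattern at once: every edge would have a pending query, each node has at most one, and $|E|>|V|$. We construct a cover on which nearly every node nevertheless sees this pattern.

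By Lemma 1, it suffices to fix $\lambda>0$ and shares for which all inequalities (4) are strict, and to construct schedules whose rates are at least $\lambda-o(1)$. Put $z=e^{-\lambda}$, and let $\Delta$ be the maximum degree.

*1) Local Orders:* At each node $s$, list the neighbors as $t_1,t_2,\ldots$. Set

$$\beta_i=\sum_{l\le i}\alpha_{st_l},\qquad w_{t_is}=z^{\beta_{i-1}}-z^{\beta_i}>0 .$$

The following sums telescope:

$$\sum_{l<i}w_{t_ls}+z^{-1}\sum_{l>i}w_{t_ls}=z^{\beta_i-1}-z^{\beta_{i-1}}=z^{-1/2}S_\lambda(\alpha_{st_i})\,w_{t_is}. \tag{8}$$

Choose rational numbers $\kappa_{st}$ with $\kappa_{st}+\kappa_{ts}=1$ such that, on every directed edge,

$$\rho_{st}\,z^{-1/2}S_\lambda(\alpha_{st})\,w_{ts}\le w_{st}\,z^{-\kappa_{st}}. \tag{9}$$

This is possible because the product of the two conditions on an edge is (4). As (4) is strict, they leave an interval of positive length for $\kappa_{st}$.

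Let $Q$ be a common denominator of the $\kappa_{st}$. Let $G_1$ be the cover with nodes $(s,\phi)$, for $\phi\in Q^{-1}\mathbb Z/\mathbb Z$, in which $(s,\phi)$ is joined to $(t,\phi-\kappa_{st})$. From now on, $s$ and $t$ may denote nodes of covers, $\phi_s$ denotes the phase of $s$, and all other data are lifted.

Fix an integer $k\ge1$. Give each directed edge $s\to t$ of $G_1$ the $k$ *events*

$$(s\to t,\,r),\qquad r\in(\phi_s+\mathbb Z)\cap[0,k).$$

Order the events incident to $s$ lexicographically by the keys

$$(s\to t_i,\,r)\mapsto(r,\,i,\,0),\qquad(t_i\to s,\,r')\mapsto(r'-\kappa_{t_is},\,i,\,1).$$

All first coordinates lie in $\phi_s+\mathbb Z$.

The two ends of an edge order its $2k$ events identically. At $s$, the event $(s\to t,r)$ precedes $(t\to s,r')$ exactly when $r\le r'-\kappa_{ts}$. At $t$, it does so exactly when $r-\kappa_{st}\le r'-1$, which is the same condition.

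Define targets $u_{st}(r)=Aw_{st}z^{r-\kappa_{st}}$ for real $r$. Choose the constants $A$ and $A'$, independently of $k$, so that

$$u_e(0)\ge h_e,\qquad u_e(r)\le A'z^rh_e .$$

If the range of $r$ were unrestricted, then for $l\ne i$ the last event on $t_l\to s$ before $(s\to t_i,r)$ would have index $r_l=r+\kappa_{t_ls}-\mathbf 1\{l>i\}$. By (8) and (9),

$$\rho_{st_i}\sum_{l\ne i}u_{t_ls}(r_l)\le u_{st_i}(r). \tag{10}$$

*2) Realizing the Orders:* We use the following result.

*Lemma 3 (Jakobsen [7]; see [8, Theorem 10]):* For every $n$ and $\epsilon>0$, there is a finitely supported random sequence of integers $X_1<\cdots<X_n$ such that $(X_i)_{i\in I}$ and $(X_i)_{i\in I'}$ are within $\epsilon$ in total variation whenever $|I|=|I'|$.

Take $n=2k\Delta$. By starting from $\epsilon/2$ and approximating the probabilities by rationals, we may assume that $X=X(\omega)$ with $\omega$ uniform on $\{1,\ldots,M\}$.

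Make $M$ copies $(s,\omega)$ of each node of $G_1$. The copy $(s,\omega)$ *proposes* the time $X_i(\omega)$ for the $i$th event in the order at $s$. On an edge $(s,t)$, the proposals from the two ends are subsequences of $X$ of length $2k$, assigned to the same events in the same order. Their laws are within $\epsilon$. So the copies of $s$ can be matched to those of $t$ in such a way that all but $\epsilon M$ pairs make identical proposals for the edge. These matchings define a cover $G_2$ of $G_1$.

Give each event of $G_2$ the time proposed by either one of its ends. Sort the events by time, breaking ties arbitrarily, to obtain a schedule $W_2$ that updates each message $k$ times. Call a node *good* if the proposals agree on all its edges. The events at a good node occur in the prescribed order.

*3) Contraction on Average:* Run $W_2$ from $h$. Put

$$\zeta=A'z^{k-1},\qquad b_j=\frac{\mu\zeta}{1-\mu}+\mu^j .$$

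We claim that if all nodes at distance less than $j$ from $s$ are good, then the event $(s\to t,r)$ writes a value at most

$$u_{st}(r)+b_jh_{st}. \tag{11}$$

For $j=0$, this holds because the trajectory stays below $h$. For $j\ge1$, the node $s$ is good and its neighbors satisfy the hypothesis with $j-1$. Consider the input from $t_l$.

- If $r_l<0$, the input is still $h_{t_ls}$, which is at most $u_{t_ls}(r_l)$.
- If $0\le r_l<k$, it is at most $u_{t_ls}(r_l)+b_{j-1}h_{t_ls}$.
- If $r_l\ge k$, it was written by the last event on $t_l\to s$, whose index is at least $k-1$. It is then at most $(\zeta+b_{j-1})h_{t_ls}$.

In each case, the input is at most $u_{t_ls}(r_l)+(\zeta+b_{j-1})h_{t_ls}$. The claim follows from (10), $Bh=\mu h$, and $\mu(\zeta+b_{j-1})=b_j$.

Choose $j$ with $\mu^j\le z^k$. Lifting a walk in $G_1$ gives a bijection between fibers, so the hypothesis of (11) fails on at most a fraction $\Delta^{j+1}\epsilon$ of each fiber. Choose $\epsilon$ to make this fraction at most $z^k$. Messages leaving the exceptional nodes are still bounded by $h$. Applying (11) to the last event of every other message, we obtain, for each directed edge $e$ of $G$,

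$$\operatorname*{avg}_{\tilde e\text{ over }e}\,(K_{W_2}h)_{\tilde e}\le C_0z^kh_e,\qquad C_0=\frac{A'}{z(1-\mu)}+2. \tag{12}$$

The constant $C_0$ does not depend on $k$.

*4) Uniform Contraction:* If $W_2$ were simply repeated, the exceptional nodes might determine the rate. We therefore move them between repetitions.

Regard $G_2$ as an $M'$-fold cover of $G$, described by permutations $\tau_{st}=\tau_{ts}^{-1}$ of $\{1,\ldots,M'\}$. Let $G_3$ have nodes $(s,g)$, where $s\in V$ and $g$ is any permutation of this set, and join $(s,g)$ to $(t,\tau_{st}g)$. For each $i$, the map $(s,g)\mapsto(s,g(i))$ is a covering of $G_2$.

Let $W^i$ be obtained from $W_2$ by replacing each update with all its preimages under this covering. Preimages of a single directed edge are not inputs to one another, so $K_{W^i}h$ is the lift of $K_{W_2}h$. If $i$ is uniform, then so is $g(i)$, and (12) gives

$$\mathbb E[K_{W^i}]\,h\le C_0z^kh .$$

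Let $W$ be the concatenation of $m$ independent such schedules. Then $\mathbb E[K_Wh]\le(C_0z^k)^mh$. Bounding a maximum by a sum, we find a realization with

$$\|K_Wh\|\le2|E(G_3)|\,(C_0z^k)^m .$$

Restrict it to a connected component of $G_3$. Each message is updated exactly $mk$ times, so

$$\lambda(W)\ge\lambda-\frac{\log C_0}{k}-\frac{\log(2|E(G_3)|)}{mk}.$$

Taking $k$ large, and then $m$ large, completes the proof. □

## Appendix B
## Proof of Theorem 3

a) We work on the given cover. Let $\pi$ be the probability distribution on directed edges with $\pi_{st}\propto h_{st}h_{ts}/\rho_{st}$. For distinct neighbors $u,t$ of $s$, we have $\pi_{st}P_{st,us}\propto h_{ts}h_{us}/\mu$, with the same constant. Summing over $t$ shows that $\pi$ is stationary. The symmetry in $u$ and $t$ shows that reversing all edges turns $P$ into its adjoint in $L^2(\pi)$.

Let $p_j$ be the largest probability of a single $j$-step trajectory of $P$ from a given start. It is the same on all covers. It decays exponentially, because every nonbacktracking walk meets a node of degree at least three within $|V|$ steps. Fix $b>1$ such that

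$$D=\sum_{j\ge0}b^{j+1}\sqrt{p_j}<\infty .$$

Root a tree, and let $\mathcal U$ and $\mathcal D$ be its upward and downward directed edges. A downward message has at most one downward input. Hence the row sums of $(P_{\mathcal{DD}})^j$ are at most $p_j$. Stationarity and the Cauchy–Schwarz inequality give

$$\|(P_{\mathcal{DD}})^j\|_{L^2(\pi)}\le\sqrt{p_j}.$$

By reversal, the same bound holds for $(P_{\mathcal{UU}})^j$.

With $\mu$ replaced by $b$, the upward pass replaces $v_{\mathcal U}$ by

$$\sum_{j\ge0}b^{j+1}(P_{\mathcal{UU}})^jP_{\mathcal U\mathcal U^c}\,v_{\mathcal U^c}$$

and leaves the other coordinates unchanged. Its norm in $L^2(\pi)$ is thus at most $\sqrt{1+D^2}$. The downward pass obeys the same bound.

Draw $e$ from $\pi$, and let $\ell=\ell_e$ as in (3). After $n$ tree updates,

$$b^{\mathbb E\ell}\le\mathbb E[b^\ell]=\langle\mathbf 1,K_W(b)\mathbf 1\rangle_\pi\le(1+D^2)^n .$$

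So $\mathbb E\ell\le Cn$ with $C=\log(1+D^2)/\log b$, and

$$\|K_Wh\|\ge\mathbb E[\mu^\ell]\ge\mu^{Cn}.$$

Applying this to repetitions of $W$ gives $\operatorname{sr}(K_W)\ge\mu^{Cn}$. On a cover with $\tilde N$ nodes, a spanning tree uses $2(\tilde N-1)\ge\tilde N$ updates, whereas a sweep uses $d\tilde N$. The bound on $\bar\lambda(W)$ follows.

b) Take a schedule $W$ from Theorem 1b), and form $W'$ by following each update $s\to t$ with $t\to s$. Neither message is an input to the other, so each pair is the TRP update on a two-node tree. The load doubles.

As usual for monotone iterations [12], extra updates can only help: the cone properties in Section II-B give $K_{W'}^mh\le K_W^mh$ for all $m$. Thus $\operatorname{sr}(K_{W'})\le\operatorname{sr}(K_W)$, and $\lambda(W')\ge\lambda(W)/2$. □
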